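# Negotiating New Equations for Neutral Terms

Claude

*Autonomous unpublished manuscript*

### A Decidable Sufficient Condition in Dependent Type Theory

**Abstract.** A ν-rule is an equation between terms stuck on the same variable which holds by one structural induction. Allais, McBride and Boutillier decided seven such rules in a simply-typed calculus and asked which rules a programmer may safely declare in type theory. We study this question for Martin-Löf type theory with η-rules, non-cumulative universes and strictly positive inductive families.

Every finite list of ν-rules, each given with its induction, leaves type formers injective and evaluation complete for constructors. Decidability is more fragile: we exhibit one rule which meets the four criteria proposed by those authors and has no consistent decidable extension. We then give a condition which does suffice. Conversion stays decidable under user-declared identity rules and two-layer fusion rules, provided that the functions matched on are strictly positive, the rules are structurally recursive, and finitely many overlaps pass a test which is itself decidable.

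## 1. Introduction

A programmer who appends three vectors soon finds that her type checker cannot see why $(l+m)+n$ and $l+(m+n)$ are the same length. Evaluation has stopped on the variable $l$, leaving two different stacks of pending additions. She knows a two-line induction which shows them equal, and she would like to hand it to the machine once and for all.

Allais, McBride and Boutillier [2] call such equations *ν-rules*, and call the blocking variable the *nut*. We write stuck terms from the nut outwards, so that `x.map(f).fold(c,u)` means `fold c u (map f x)`. Table 1 shows the rules they decided for a simply-typed calculus.

```
x.app([])            ≡  x
x.map(id)            ≡  x
x.app(ys).app(zs)    ≡  x.app(ys.app(zs))
x.app(ys).map(f)     ≡  x.map(f).app(ys.map(f))
x.map(g).map(f)      ≡  x.map(f ∘ g)
x.app(ys).fold(c,u)  ≡  x.fold(c, ys.fold(c,u))
x.map(g).fold(c,u)   ≡  x.fold(c ∘ g, u)
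```
*Table 1. Two identity rules and five fusion rules.*

They left two tasks open. One was to move to dependent types. The other was to find conditions under which the machine can accept the programmer's own rules about her own functions. We take up both, with three results.

The first concerns evaluation. Under any finite list of ν-rules, type formers remain injective and ordinary evaluation finds every constructor. At types without an η-rule, two stuck terms are equal exactly when the rules rearrange one into the other (Theorem 5.1). Each rule must come with its induction, but no confluence or termination hypothesis is needed.

The second is negative. The four criteria proposed in [2] do not ensure decidability, even for a single simply-typed rule (Theorem 3.1).

The third is a criterion which works (Theorem 3.2). It applies to identity and fusion rules of the two shapes seen in Table 1. A fusion rule must look like a structurally recursive clause in which the inner function plays the part of a strictly positive constructor, and the overlaps between rules must pass a decidable test. The criterion accepts Table 1, fusion for the dependent eliminator of lists, the laws of free monads, associativity of vector append, right distributivity, and the functor laws for renaming under binders.

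**Contents.** Section 2 fixes the theory. Section 3 gives the counterexample and the criterion. Section 4 builds two models, from which Section 5 derives the positive results. Section 6 works through applications.

## 2. Our Setting

Several particular ν-rules have reached type theory since [2]. Laurent, Lennon-Bertrand and Maillard [11] add functor laws for standard type formers, with a mechanized decidability proof for lists. Adjedj et al. [1] formulate such laws for general inductive types. Pujet and Tabareau [15] decide the rule which discards reflexive casts. In these systems the designer chooses the equations.

Letting the user choose has mostly meant untyped rewriting. Blanqui [3] proves strong normalization for user rules in the Calculus of Constructions. His conversion has no η-rules, and confluence on raw terms is a hypothesis. His condition (I6) also denies a rule access to the function inside a stuck `map`. Cockx, Tabareau and Winterhalter [6] obtain subject reduction from a confluence check and leave termination aside. Strub [16] adds a decidable first-order theory to conversion. We want typed η-rules, higher-order equations and decidability together.

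**Types.** We use Martin-Löf type theory with $\Pi$, $\Sigma$ and $1$. Its typed judgmental equality $\equiv$ includes their β- and η-rules. Every type has a level, and $\Pi$ and $\Sigma$ take the larger level of their components. The universe $U_\ell$ has level $\ell+1$, and its terms are the types of level $\ell$. There is no cumulativity.

Terms carry full type annotations, which we do not print. As usual, derivations are recursively enumerable, and terms modulo $\equiv$ form the initial category with families having the declared structure [7, 10]. Our metatheory is ZFC with an ω-sequence of Grothendieck universes.

A *signature* is a finite list of declarations of the following three kinds. Each must be well typed in the *earlier theory*, which is the one generated by the declarations before it.

**Datatypes.** A *block* declares one or more families $D:(p:P)\to U_\ell$. Each family has finitely many constructors

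$$c:(b:B)\,\bigl(y:(z:Z\,b)\to D(q'\,b\,z)\bigr)\to D(q\,b),$$

where $P,B,Z,q',q$ belong to the earlier theory. We print one recursive argument $y$, but any finite number is allowed. Taking $Z=1$ gives a first-order argument.

The tuple $p$ consists of parameters and indices. We impose the usual size condition: $b$ starts with the parameters, which $q$ returns unchanged, and $Z$ and the rest of $B$ have level at most $\ell$. Natural numbers, lists, vectors, W-types and identity types all have this form.

**Defined symbols.** A function

$$f:(p:P)(x:D\,p)(a:A\,p)\to T\,p\,x\,a$$

is applied as $x.f(a)$, with $p$ left as an annotation. It is declared by one equation per constructor:

$$c(b,y).f(a)\;\equiv\;m_c\,[\,r:=\lambda z\,a'.\,(y\,z).f(a')\,].\tag{ι}$$

Here $m_c$ is a term of the earlier theory in the variables $b,y,a,r$. The dependent eliminator into any given universe is such a function, with $a$ holding the motive and the methods.

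**Spines.** A *spine* is a variable, its nut, followed by a well-typed list of *frames*:

$$n ::= x\mid n\,u\mid n.1\mid n.2\mid n.f(a).$$

The arguments and annotations in each frame are taken modulo $\equiv$, but the list itself is not quotiented. A spine $n$ has a type and denotes a term $|n|$. We write $n.S$ for $n$ followed by the frames $S$.

**ν-rules.** A rule declares $x.S\equiv x.S'$ in a context $(p:P,\ x:D\,p,\ d:G\,p\,x)$. Its two sides are spines of the earlier theory with the same type. Call them $L(p,x,d)$ and $R(p,x,d)$.

The rule comes with a *certificate*. For each constructor, this is a term $M_c$ in the variables $b,y,d,r$ such that the earlier theory proves

$$K(q\,b,\ c(b,y),\ d)\;\equiv\;M_c\,[\,r:=\lambda z\,d'.\,K(q'\,b\,z,\ y\,z,\ d')\,]$$

both for $K=L$ and for $K=R$. This is an induction in the style of Boyer and Moore [4]. It may generalize $d$, and it may use rules declared earlier. Like any judgmental equation, the rule is closed under substitution.

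**Definition (Rearrangement).** Let $\sigma$ instantiate the context of a rule, with $\sigma(x)=|n|$. For any further frames $S''$ we write

$$n.S[\sigma].S''\;\to\;n.S'[\sigma].S''.$$

We write $\sim$ for the equivalence relation generated by $\to$, and $[n]$ for the class of $n$. Related spines have the same type and denote the same term.

## 3. Criteria for ν-Rules

### 3.1 Four Criteria Are Not Enough

Section 6 of [2] proposes four requirements:

1. Rules produce no constructors.
2. Their overlaps with evaluation converge.
3. Their overlaps with one another converge.
4. The ν-rules form a terminating rewrite system. A suggested test compares symbols lexicographically from the nut outwards.

Okada and Scott [14] showed that full uniqueness of recursors gives an undecidable theory. A much tamer equation does so too.

**Theorem 3.1.** *There is a simply-typed signature with one ν-rule, meeting these four requirements, for which every extension of $\equiv$ that keeps $0$ and $1$ distinct is undecidable.*

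*Proof.* Take a deterministic machine with two halting configurations, such that the sets of configurations leading to each are recursively inseparable. Code configurations by numbers, the halting ones by $0$ and $1$. Let `step` be the transition function, fixing $0$ and $1$. Let `out s` be $1$ if $s=1$ and $0$ otherwise. Both are primitive recursive, hence definable. Declare the following functions on `Nat`, where `k, v : Nat → Nat`:

```
0.iter(k,u) ≡ u        (suc x).iter(k,u) ≡ k (x.iter(k,u))
0.case(u,v) ≡ u        (suc x).case(u,v) ≡ v x
0.run(s)    ≡ out s    (suc x).run(s)    ≡ x.run(step s)
```

Then declare the rule

```
x.iter(k,u).run(s) ≡ x.case(u.run(s), λx'. (k (x'.iter(k,u))).run(s))
```

When $x$ is $0$ or a successor, both sides evaluate to a common term. This gives the certificate and requirement 2. The rule produces no constructor and does not overlap itself.

The lexicographic test succeeds with `iter > case`. The rule also terminates on whole terms. To see this, treat λ as a unary symbol and all variables as one constant, and rename `run` to `run'` wherever its principal argument is an application. No ν-step changes this labelling outside the redex. Every step then decreases the recursive path ordering which puts `run` above all other symbols, and that ordering is well founded [8].

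For a numeral $s$, put $t_s(x)=x.\mathtt{iter}(\mathtt{suc},0).\mathtt{run}(s)$. The rule gives

$$t_s(x)\equiv x.\mathtt{case}\bigl(\mathtt{out}\,s,\ \lambda x'.\,t_{\mathtt{step}\,s}(x')\bigr).$$

If $s$ leads to $0$, then `out` is $0$ along the whole run, so $t_s(x)\equiv t_0(x)$ by induction on the length of the run. If $s$ leads to $1$ in $m$ steps, then $t_s(m)\equiv1$ and $t_0(m)\equiv0$. In any extension keeping $0$ and $1$ distinct, the set $\{s\mid t_s(x)\equiv t_0(x)\}$ therefore separates two inseparable sets. ∎

### 3.2 Stuck Functions as Constructors

The offending rule looks inside `iter`, whose argument `k` has `Nat` to the left of an arrow. A constructor with such an argument is known to break normalization [13]. Following Blanqui [3], we treat a function which is matched on as if it were a constructor.

**Definition (Structural signature).** A signature is *structural* if it comes with a set of functions, called *producers*, satisfying the next two conditions.

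**Positivity.** Every producer has a type

$$g:(p:P)(x:D\,p)\Bigl(a:(b:B\,p)\times\bigl((z:Z\,p\,b)\to D'(q'\,p\,b\,z)\bigr)\Bigr)\to E(q\,p\,b).$$

We write $a=(b,y)$ and again allow any finite number of components $y$. The expressions $P,B,Z,q',q$ are well formed before the block of $E$. The family $D'$ belongs to that block, and $D$ belongs to that block or to an earlier one. There is no size condition, and $p$ need not be recoverable from the result type.

**Recursion.** Every ν-rule has one of two forms.

- An *identity rule* for $f$ reads $x.f(e\,p)\equiv x$ in the context $(p,x)$. The term $e$ belongs to the theory preceding $f$.
- A *fusion rule* for $(g,f)$ reads $x.g(a).f(a')\equiv R$ in the context $(p,x,a,a')$. Here $g$ is a producer into the datatype $E$ on which $f$ acts.

There is at most one rule for each $f$ and at most one for each pair $(g,f)$.

The right-hand side $R$ of a fusion rule must come from a spine $R^\circ$ of the theory preceding $f$. This spine may use extra variables for recursive calls:

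- $r_y$ stands for $\lambda z\,a''.\,(y\,z).f(a'')$, for each component $y$ of $a$ with $D'=E$;
- $r_x$ stands for $\lambda a''.\,x.f(a'')$, if $D=E$.

The spine $R^\circ$ starts with $x$ or with $r_x\,u$. We obtain $R$ by substituting for the extra variables, an initial $r_x\,u$ becoming $x.f(u)$. The type of $R^\circ$ is $T\,(q\,p\,b)\,(x.g(a))\,a'$, where $T$ is the result type of $f$. So that this type belongs to the theory preceding $f$, we ask that $g$ precede $f$ or that $T$ not mention its second argument.

**Example.** In Table 1 the producers are `app` and `map`, and the order of declaration is `app`, `map`, `fold`. The rule for $(\mathtt{app},\mathtt{map})$ has $R^\circ=(r_x\,f).\mathtt{app}(r_{ys}\,f)$.

**Definition (Acceptable signature).** A structural signature is *acceptable* if it satisfies two more conditions.

**Confluence.** The *critical spines* are the following, with $p,x,a,a',a''$ variables:

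- $x.g(a).f(a').h(a'')$, when $(g,f)$ and $(f,h)$ have fusion rules;
- $x.g(e\,p).f(a')$, when $(g,f)$ has a fusion rule and $g$ has an identity rule;
- $x.g(a).f(e\,(q\,p\,b))$, when $(g,f)$ has a fusion rule and $f$ has an identity rule.

For each of them, the results of applying the two rules rewrite by $\to$ to a common spine. Arguments are compared using the judgmental equality of the whole signature.

**Transparency.** Suppose that $f$ has an identity rule, that $(g,h)$ has a fusion rule, and that $f$ and $h$ act on the same datatype. Then $(g,f)$ or $(f,h)$ has a fusion rule.

The last condition prevents an identity from hiding an opportunity for fusion. We can now state the main result, whose proof ends in Section 5.2.

**Theorem 3.2.**
1. *For every acceptable signature, judgmental equality of well-typed terms and type checking of annotated terms are decidable.*
2. *It is decidable whether a given structural signature is acceptable.*

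**Remark.** The signature of Theorem 3.1 fails only one of our requirements: for the argument `k` of `iter`, the type $Z$ is `Nat`, which is not formed before the block of `Nat`. Positivity therefore cannot be dropped.

**Lemma 3.3.** *In a structural signature, $\to$ terminates. If Confluence holds, every class $[n]$ contains exactly one irreducible spine.*

*Proof.* Read the defined symbols along a spine as a monadic term with the nut innermost. A step replaces $f(x)$ by $x$, or it replaces $f(g(x))$ by $w(x)$ or $w(f(x))$, where the symbols of $w$ precede $f$. Each replacement decreases the recursive path ordering [8] given by the order of declaration.

By Newman's lemma it remains to check local confluence. A step preserves the type and the term of the prefix it rewrites, so steps which share no frame commute. Two steps on exactly the same frames use the same instance of the same rule. Any other overlap is an instance of a critical spine. The steps joining a critical spine remain steps after substituting for its variables, replacing its nut by a spine, and appending frames. ∎

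## 4. Construction of the Models

We use Coquand's proof-relevant reducibility method [7] twice. The first model shows which terms are different, for any signature. The second shows that normal forms exist, for structural signatures. This division is in the spirit of Lennon-Bertrand [12] and Carneiro et al. [5], who separate inversion properties from normalization.

In the model of [2], a stuck `map` stores a semantic function for use in later fusions. A stuck value of ours stores only a class $[n]$. This is what will make every ν-rule hold on stuck values, whatever its shape.

### 4.1 The Total Model

Fix a signature, and let $\mathbb S$ be its syntax modulo $\equiv$, with all declarations included. We reason in the internal language of presheaves on the contexts of $\mathbb S$ and their weakenings, with universes $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$, as in [7]. Thus every construction commutes with weakening, and quantification over values includes values in extended contexts.

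**Definition (Semantic type).** A *semantic type* of level $\ell$ over a type $A$ of $\mathbb S$ has three components:

- a *head*, which is a formal expression $\Pi(A_0,A_1)$, $\Sigma(A_0,A_1)$, $1$, $U_k$, $D\,p$ or $[n]$ denoting $A$;
- a set in $\mathcal V_\ell$ of *values* $v$, each lying over a term $|v|:A$;
- a partial function ${\uparrow}$, called *reflection*, from classes of spines of type $A$ to values, with $|{\uparrow}[n]|=|n|$.

**Unit, pair and function types.** The unit type has one value, and every class reflects to it. Let $\mathbf A_0$ be a semantic type over $A_0$, and let $\mathbf A_1v$ be one over $A_1[|v|]$ for each of its values $v$.

A value of $\Sigma(\mathbf A_0,\mathbf A_1)$ is a dependent pair of values. A value of $\Pi(\mathbf A_0,\mathbf A_1)$ is a term $t$ together with a function sending each $v$ to a value of $\mathbf A_1v$ over $t\,|v|$. Reflection is given respectively by

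$${\uparrow}[n]=({\uparrow}[n.1],\ {\uparrow}[n.2]),\qquad {\uparrow}[n]=(|n|,\ v\mapsto{\uparrow}[n\,|v|]).$$

Each is defined when all its components are.

**Universes.** The values of $U_\ell$ are the semantic types of level $\ell$. The reflection ${\uparrow}[k]$ has head $[k]$. Its values are the classes of spines of type $|k|$, each reflecting to itself.

**Contexts and terms.** A context of the model is a context $\Delta$ of $\mathbb S$ with a set of *environments* $\rho$, each over a substitution $|\rho|$ into $\Delta$. A type of the model is a type $A$ of $\mathbb S$ with a function sending each $\rho$ to a semantic type over $A[|\rho|]$. Terms are defined likewise, using values. Substitution is composition, and context extension is pairing. The structural equations and the β- and η-rules hold because they hold in $\mathbb S$ and for sets.

Forgetting the semantic components is a strict morphism to $\mathbb S$. Once an initial segment of the signature has been interpreted, initiality therefore gives every term $t$ of its theory a value $[\![t]\!]\rho$ over $t[|\rho|]$. Terms equal in that theory have equal values. We interpret the declarations one at a time, but underlying terms and classes always refer to the whole of $\mathbb S$.

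**Datatypes.** For a value $\mathbf p$ of $[\![P]\!]$, the *trees* of $D$ at $\mathbf p$ are generated by two clauses.

- Each class $[n]$ of type $D\,|\mathbf p|$ gives a tree $\langle n\rangle$ over $|n|$.
- Let $\mathbf b$ be a value with $[\![q]\!]\mathbf b=\mathbf p$. Let $\mathbf y$ consist of a term $|\mathbf y|$ and a function sending each value $\mathbf z$ to a tree at $[\![q']\!]\mathbf b\,\mathbf z$ over $|\mathbf y|\,|\mathbf z|$. Then $c(\mathbf b,\mathbf y)$ is a tree over $c(|\mathbf b|,|\mathbf y|)$.

The parameters in $\mathbf b$ are recovered from $\mathbf p$ and are not stored. By the size condition, the trees at $\mathbf p$ form a set in $\mathcal V_\ell$. The values of $D\,\mathbf p$ will be trees, with ${\uparrow}[n]=\langle n\rangle$ whenever that tree is a value.

**Defined symbols.** We interpret $f$ by recursion on trees:

$$f(\mathbf p,\ c(\mathbf b,\mathbf y),\ \mathbf a)=[\![m_c]\!](\mathbf b,\mathbf y,\mathbf a,\mathbf r),\tag{1}$$

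$$f(\mathbf p,\ \langle n\rangle,\ \mathbf a)={\uparrow}[\,n.f(|\mathbf a|)\,].\tag{2}$$

In (1), the value $\mathbf r$ lies over $\lambda z\,a'.\,(|\mathbf y|\,z).f(a')$ and is given by the recursive calls. In (2), reflection is that of $[\![T]\!](\mathbf p,\langle n\rangle,\mathbf a)$. If these clauses define a total function, then (ι) holds by (1).

**Lemma 4.1.** *Suppose that an initial segment of the signature has been interpreted in this way, with the values of each datatype closed under subtrees.*

1. *If $t.S$ is a term of its theory and $[\![t]\!]\rho={\uparrow}[n]$, then ${\uparrow}[\,n.S[|\rho|]\,]$ is defined and equals $[\![t.S]\!]\rho$.*
2. *If the next declaration is a ν-rule, then it holds in the model.*

*Proof.* The first part is an induction on $S$. Applications and projections follow from the definition of reflection, and defined symbols follow from (2).

For the second part, we show that $[\![L]\!](\mathbf p,\mathbf x,\mathbf d)=[\![R]\!](\mathbf p,\mathbf x,\mathbf d)$ for all $\mathbf d$, by induction on the tree $\mathbf x$.

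If $\mathbf x=\langle n\rangle$, the first part shows that the two sides are reflections of spines related by $\to$. These spines have the same class.

If $\mathbf x=c(\mathbf b,\mathbf y)$, we use the certificate, whose equations already hold in the model. The two sides equal $[\![M_c]\!](\mathbf b,\mathbf y,\mathbf d,\mathbf r_K)$ for $K=L$ and $K=R$. The terms stored in $\mathbf r_L$ and $\mathbf r_R$ agree because the rule holds in $\mathbb S$. Their results on all arguments agree by the induction hypothesis. Hence $\mathbf r_L=\mathbf r_R$. ∎

**Proposition 4.2.** *Every signature has a model of this form in which reflection is total and all trees are values.*

*Proof.* Admit only semantic types with total reflection. All the type formers above preserve this property. Clauses (1) and (2) then define total functions, and Lemma 4.1 deals with the ν-rules. ∎

### 4.2 The Normalizing Model

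For the rest of this section the signature is structural. Call a spine *fused* if no two consecutive frames have a fusion rule.

**Definition (Normal forms).** We define inductively when a term $t:A$ of $\mathbb S$ *normalizes*.

- $A=1$.
- $A$ is a $\Sigma$-type, and $t.1$ and $t.2$ normalize.
- $A$ is a $\Pi$-type, and $t\,x$ normalizes for a fresh variable $x$.
- $A$ is a universe, $t$ is $1$, $U_k$, $D\,p$, $\Pi(A_0,A_1)$ or $\Sigma(A_0,A_1)$, and the displayed components normalize.
- $A$ is a datatype, $t=c(b,y)$, and $b$ and $y$ normalize.
- $A$ is a universe, a datatype or a spine, and $t=|n|$ for a normal spine $n$.

A spine is *normal* if three conditions hold. It is fused; the argument of every frame normalizes; and $e\,p$ normalizes for every frame which has annotation $p$ and an identity rule $x.f(e\,p)\equiv x$.

A *normal form* is a derivation by these clauses. An *atom* is a normal spine whose last frame, if it has one, is not a producer. All these notions are stable under weakening.

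**Remark.** A normal spine may still contain identity frames. It carries the normal forms needed to recognize them later. The model thus never has to test an equation.

We now admit only the semantic types which are *candidates*, after Girard [9]:

- **(N1)** The underlying type normalizes, and so does the underlying term of every value.
- **(N2)** The reflection ${\uparrow}[n]$ is defined for every atom $n$.

**Unit, pair and function types.** These are built as before. For (N1), we pass under a binder by using ${\uparrow}[x]$ for a fresh variable $x$, which exists by (N2). For (N2), a projection of an atom is an atom, and so is $n\,|v|$ by (N1).

**Universes.** The values of $U_\ell$ are the candidates of level $\ell$. The reflection ${\uparrow}[k]$ is defined when $[k]$ contains a normal spine. Its values are the classes of type $|k|$ which contain a normal spine. Both conditions are immediate, for $U_\ell$ and for ${\uparrow}[k]$.

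**Datatypes.** The values are the *good* trees, defined inductively for a whole block at once.

- **(a)** The tree $c(\mathbf b,\mathbf y)$ is good if every $\mathbf y\,\mathbf z$ is good.
- **(b)** The tree $\langle n\rangle$ is good if $n$ is an atom.
- **(c)** Let $g$ be a producer into the block, and let $\mathbf p,\mathbf b$ be values for its arguments $p,b$. Suppose that $\langle n\rangle$ is good at $\mathbf p$, that every $\mathbf y\,\mathbf z$ is good at $[\![q']\!]\mathbf p\,\mathbf b\,\mathbf z$, and that $n'=n.g(|\mathbf b|,|\mathbf y|)$ is a normal spine. Then $\langle n'\rangle$ is good at $[\![q]\!]\mathbf p\,\mathbf b$.

By Positivity, the sets over which $\mathbf p$, $\mathbf b$ and $\mathbf z$ range have already been interpreted. Goodness for the current block occurs only positively, so the least family closed under these clauses exists. Clause (c) uses the type of $g$, but not its interpretation.

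The subtrees of a good constructor tree are good, since only (a) produces such trees. Condition (N2) is clause (b). Condition (N1) holds for the type because $|\mathbf p|$ normalizes. For values it follows by induction on goodness, applying $\mathbf y$ to a reflected fresh variable in case (a).

**Remark.** In (c), the value $\mathbf p$ may range over a large set. For `map` it is an arbitrary candidate for the source element type. This is harmless, because we are only selecting a subset of a small set of trees. The witnesses need not be unique either, since a tree does not store them.

**Proposition 4.3.** *Every structural signature has a model of this form in which all semantic types are candidates.*

*Proof.* Datatypes have just been treated, and Lemma 4.1 treats ν-rules. It remains to interpret a function $f$ acting on a datatype $E$, assuming that the theory preceding $f$ has been interpreted.

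Clauses (1) and (2) define a partial function on good trees. Say that $f$ is *total at* a tree if it is defined there for every argument $\mathbf a'$. We show by induction on goodness that $f$ is total at every good tree of $E$.

*Constructors.* In case (a), the induction hypothesis supplies $\mathbf r$, and $[\![m_c]\!]$ is already defined.

*Stuck trees without fusion.* Consider case (b), or case (c) when $(g,f)$ has no fusion rule. The tree is $\langle n'\rangle$ at some $\mathbf p'$, and $n'$ is a normal spine whose last frame does not fuse with $f$.

The spine $n''=n'.f(|\mathbf a'|)$ is fused, and its new argument normalizes by (N1). If $f$ has an identity rule, then $e\,|\mathbf p'|$ normalizes too, because it underlies the value $[\![e]\!]\mathbf p'$. So $n''$ is normal.

If $f$ is not a producer, then $n''$ is an atom and (N2) applies. If $f$ is a producer, then $\langle n''\rangle$ is good by clause (c), with witnesses $\mathbf p'$, $\langle n'\rangle$ and $\mathbf a'$. In both cases ${\uparrow}[n'']$ is defined.

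*Stuck trees with fusion.* Consider case (c) when $(g,f)$ has a fusion rule, and put $\mathbf a=(\mathbf b,\mathbf y)$. By the induction hypothesis, $f$ is total at those of the trees $\langle n\rangle$ and $\mathbf y\,\mathbf z$ which belong to $E$. This gives values $\mathbf r_x$ and $\mathbf r_y$ over the terms for which $r_x$ and $r_y$ stand. We obtain an environment

$$\rho=(\mathbf p,\ \langle n\rangle,\ \mathbf a,\ \mathbf a',\ \mathbf r_x,\ \mathbf r_y).$$

The spine $R^\circ$ belongs to the theory preceding $f$, so $[\![R^\circ]\!]\rho$ is defined. It is a value of $[\![T]\!]([\![q]\!]\mathbf p\,\mathbf b,\ \langle n'\rangle,\ \mathbf a')$. Indeed, either $T$ ignores its second argument, or $g$ precedes $f$ and $[\![x.g(a)]\!]\rho=\langle n'\rangle$ by (2).

The start of $R^\circ$ evaluates to a reflection: $x$ evaluates to ${\uparrow}[n]$, and $r_x\,u$ evaluates to ${\uparrow}[n.f(u[|\rho|])]$ by (2). By Lemma 4.1(1), the value $[\![R^\circ]\!]\rho$ is therefore the reflection of the spine to which the rule rewrites $n'.f(|\mathbf a'|)$. These two spines have the same class, so ${\uparrow}[n'.f(|\mathbf a'|)]$ is defined. ∎

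## 5. Correctness

In either model, each context $\Gamma$ has a *diagonal environment* $\gamma$ over the identity substitution. It sends every variable $x$ to ${\uparrow}[x]$ and is built by induction on $\Gamma$. Lemma 4.1(1) gives

$$[\![\,|n|\,]\!]\gamma={\uparrow}[n]\quad\text{for every spine } n \text{ in }\Gamma.\tag{3}$$

### 5.1 Separation

The strategy of [2] is to evaluate first and rearrange afterwards. The total model shows that this loses nothing, whatever the rules are. By *evaluation* we mean weak-head reduction by β and (ι), ignoring annotations and using neither η-rules nor ν-rules.

**Theorem 5.1 (Separation).** *The following hold for every signature and in every context.*

1. *Every type equals an application of a type former or a spine. Every term of a datatype equals an application of a constructor or a spine. Applications of distinct formers or constructors are not equal to one another or to a spine. Formers and constructors are injective.*
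2. *Let $n$ and $n'$ be spines whose common type is a universe, a datatype or a spine. Then $|n|\equiv|n'|$ if and only if $n\sim n'$.*
3. *If a term equals an application of a type former or of a datatype constructor, then its evaluation terminates with that head.*

*Proof.* Evaluate in the diagonal environment of the total model, where equal terms have equal values.

The value of a type records a head denoting it. The value of a term of a datatype is a tree lying over it. Applications of formers and constructors evaluate to heads and trees which record the symbol and its arguments, the parameters being recorded by the type. By (3), spines evaluate to heads $[n]$ and trees $\langle n\rangle$. This proves part 1.

Reflection is injective at the three kinds of type in part 2, so that part also follows from (3).

For part 3, add one component to the semantic types of the total model: a relation $e\Vdash v$ between raw terms and values. We require it to be closed under weak-head expansion, and to relate every raw neutral term to every reflection. Here a raw neutral term is a variable under frames. The relation is defined as follows.

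- At $1$ and at spine types, it always holds.
- At $\Sigma$-types, it holds when it holds of both projections.
- At $\Pi$-types, $e\Vdash v$ when $e\,e'\Vdash v\,v'$ for all $e'\Vdash v'$.
- At universes, $e\Vdash\mathbf A$ when the head of $\mathbf A$ is a class, or when $e$ evaluates to an application of the former in that head.
- At datatypes, $e\Vdash\langle n\rangle$ when $e$ evaluates to a raw neutral term. Also $e\Vdash c(\mathbf b,\mathbf y)$ when $e$ evaluates to $c(e_b,e_y)$, with $e_b\Vdash\mathbf b$ and with $e_y\,e'\Vdash\mathbf y\,\mathbf z$ for all $e'\Vdash\mathbf z$.

These clauses preserve both requirements, and the proofs of Lemma 4.1 and Proposition 4.2 are unchanged.

We claim that $t[\theta]\Vdash[\![t]\!]\rho$ whenever the raw substitution $\theta$ is related to $\rho$ pointwise. Use induction on the signature and then on the typing derivation. The conversion rule is immediate, because equal types have the same semantic type, relation included. Abstractions and pairs use closure under expansion. Variables, applications, projections, formers and constructors follow from the definitions.

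For a defined symbol, use a further induction on the tree. At $\langle n\rangle$, the application evaluates to a raw neutral term and its value is a reflection. At a constructor, the application reduces to an instance of $m_c$. The claim for the earlier theory applies to $m_c$, with $r$ supplied by the inner induction hypothesis.

Taking $\theta$ to be the identity and $\rho=\gamma$ proves part 3. ∎

There are no spines in the empty context, so every signature enjoys canonicity and leaves the empty datatype without closed inhabitants.

**Remark.** Part 2 shows that Confluence cannot be dropped from Theorem 3.2. Tseitin's semigroup [17] has an undecidable word problem. Its relations are

$$ac=ca,\quad ad=da,\quad bc=cb,\quad bd=db,\quad eca=ce,\quad edb=de,\quad cca=ccae.$$

Declare a symbol $i_w$ for each prefix $w$, of length at least two, of a side of a relation. Let the two sides of each relation share a symbol. Then declare a symbol $i_s$ for each letter $s$. Define all of them as the recursive identity function on `Nat`, and add the rules $x.i_w.i_s\equiv x.i_{ws}$ for the prefixes $ws$. This signature is structural and satisfies Transparency, and $\sim$ on words of letters is equality in the semigroup.

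### 5.2 Decidability

**Theorem 5.2 (Normalization).** *In a structural signature, every well-typed term has a normal form, and one can be computed.*

*Proof.* In the normalizing model, $t$ underlies the value $[\![t]\!]\gamma$, so it normalizes by (N1). Write normal forms out with raw terms and with derivations of all the judgments they use. They are then finite objects which can be checked, and we may search for one. ∎

**Lemma 5.3.** *In a structural signature, there is a terminating procedure which compares normal forms of two terms of the same type. If it answers yes, the terms are equal. If the signature is acceptable and the terms are equal, it answers yes.*

*Proof.* We proceed by induction on the total number of clauses used in the two normal forms. By Theorem 5.1(1), both end with a clause for the same kind of type, and the components of those types agree.

*Unit, pair and function types.* At $1$, answer yes. At $\Sigma$, compare the first projections and, if they agree, the second. At $\Pi$, compare under the binder. The η-rules justify these answers.

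*Formers and constructors.* If the heads differ, or if exactly one side is a spine, answer no. If they are the same former or constructor, compare the components from left to right, answering no if their levels differ. Each pair of components has the same type once the previous pairs have been found equal. Theorem 5.1(1) justifies these answers.

*Spines.* First consider each frame $f(a)$, with annotation $p$, whose symbol has an identity rule. Compare $a$ with $e\,p$, and delete the frame if the answer is yes. The two normal forms needed are disjoint proper parts of one input, so the recursive call is smaller. Each deletion is a $\to$-step and leaves the other frames unchanged.

Next check that the two remaining spines have the same nut and the same sequence of frame symbols. Compare their arguments from the nut outwards. Equal prefixes have equal types, so injectivity shows that the next annotations agree and that the next arguments have the same type. A positive answer thus means that the two spines rewrite to a common spine.

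Suppose now that the signature is acceptable. Deleting an identity frame from a fused spine leaves it fused. Otherwise the spine contained consecutive frames $g,f,h$, where $f$ was deleted and $(g,h)$ has a fusion rule. The deleted frame preserved the type, so $f$ and $h$ act on the same datatype by Theorem 5.1(1). Transparency then gives a fusion rule for $(g,f)$ or $(f,h)$, contradicting the assumption that the spine was fused.

By the induction hypothesis, every identity frame has been recognized and deleted. The remaining spines are therefore irreducible. By Lemma 3.3 they coincide exactly when the original spines are related by $\sim$, and by the induction hypothesis the procedure detects whether they coincide. Theorem 5.1(2) concludes. ∎

*Proof of Theorem 3.2.* Theorem 5.2 and Lemma 5.3 decide judgmental equality. A fully annotated term determines its type, up to $\equiv$, and the premises of its typing rule. Type checking thus reduces, by recursion on the term, to equality tests between well-formed types.

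For the second part, Transparency is a finite check on symbols. Suppose that it succeeds. Take the two reducts of each critical spine and apply fusion rules until both are fused. This is effective: consecutive frames with a fusion rule always form a redex, because injectivity of $E$ forces the second annotation to be $q\,p\,b$. It terminates by Lemma 3.3.

Now use Theorem 5.2 to make both results normal spines, and run the spine comparison of Lemma 5.3, whatever their type. If every answer is yes, we have joined every critical spine, so Confluence holds. Conversely, if Confluence holds, the signature is acceptable. The comparison then recognizes $\sim$, so every answer is yes. ∎

**Remark.** The test uses the equality whose decidability is in question. This is not circular, because the procedure terminates and its positive answers are sound before Confluence is known. If the programmer keeps every initial segment of her signature acceptable, the machine can also check each new declaration, given its certificate and its spine $R^\circ$.

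## 6. Opportunities for ν-Rules

Each application now comes down to a finite calculation.

**Lists.** Table 1 has seven critical spines of length three and eight which involve an identity. Each joins, using β, η and the rules themselves to compare arguments. For example, the two reducts of `x.app(ys).map(g).fold(c,u)` rewrite to

```
x.fold(c ∘ g, ys.map(g).fold(c,u))    and    x.fold(c ∘ g, ys.fold(c ∘ g, u)),
```

which are the same spine. Transparency holds because `app` fuses with every symbol after it, and `map` fuses with every producer before it. Table 1 is thus decidable in the presence of universes and large elimination.

**Dependent elimination.** We may replace `fold` by the dependent eliminator:

```
x.app(ys).ind(P,c,u) ≡ x.ind(λl. P (l.app(ys)),
                             λa l h. c a (l.app(ys)) h, ys.ind(P,c,u))
x.map(g).ind(P,c,u)  ≡ x.ind(λl. P (l.map(g)),
                             λa l h. c (g a) (l.map(g)) h, u)
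```

The critical spines have the same shapes as before. Their motives and methods agree by the rules for `app` and `map`.

**Arithmetic and vectors.** Define $+$ and $\times$ by recursion on the left, with $(\mathtt{suc}\,x)\times c\equiv c+x\times c$. Both are producers, and the following rules are acceptable:

$$x+0\equiv x,\qquad (x+b)+c\equiv x+(b+c),\qquad x\times1\equiv x,$$

$$(x+b)\times c\equiv x\times c+b\times c,\qquad (x\times b)\times c\equiv x\times(b\times c).$$

Their overlaps follow the pattern of `app` and `map`. Vectors may then be declared, with append as a producer satisfying its own unit and associativity rules. Those two rules are well typed only because of the rules for $+$.

**Monad laws and descriptions.** For a free monad, `bind` is a producer whose substitution is a recursive component $y$. The rules

```
x.bind(return)       ≡ x
x.bind(σ).bind(τ)    ≡ x.bind(λi. (σ i).bind(τ))
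x.bind(σ).decode(X)  ≡ x.decode(λi. (σ i).decode(X))
```

are acceptable. The last applies when the monad is that of datatype descriptions and `decode` is its interpretation in a universe. It is the equation which [2] proposes for decomposing functors. The two critical spines of length three join by the fusion rules applied to `σ i`. The three involving `return` join by computation and the identity rule.

**Renaming under binders.** Let `Tm V` be the type of λ-terms, with `lam : Tm (Maybe V) → Tm V`. Declare the functor laws for `Maybe`, and then

```
x.ren(id) ≡ x          x.ren(ρ).ren(ρ') ≡ x.ren(ρ' ∘ ρ)
```

In the `lam` case, the certificates use the laws for `Maybe` and the induction hypothesis at lifted renamings. The critical spines join by the laws of function composition.

**Functions which consume their own output.** Naive reversal, defined using `app`, may also be a producer. Declare it between `app` and `map`, and add to Table 1:

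```
x.rev.map(f)     ≡ x.map(f).rev
x.rev.fold(c,u)  ≡ x.fold(λa k b. k (c a b), id) u
```

Their certificates use the fusion rules for `app`. The new critical spines are `rev.map.map`, `rev.map.fold` and `rev.map(id)`. They join at `x.map(f ∘ g).rev`, at `x.fold(λa k b. k (c (g a) b), id) u` and at `x.rev` respectively.

**Non-examples.** Commutativity changes the nut, so it is not a ν-rule. The law `x.fold(cons,[]) ≡ x` is a ν-rule, and Theorem 5.1 covers it, but adding it to Table 1 violates Confluence at `x.map(g).fold(cons,[])`. Two proposals of [2] lie outside our signatures. Reflexive coercion computes by recursion on types, and universe embedding needs induction-recursion.

## 7. Discussion

The requirements on a ν-rule have separate roles. The inductive certificate protects evaluation and the injectivity of type formers. Positivity and Recursion provide normal forms. Confluence and Transparency let us compare them. Theorem 3.1 and the remark in Section 5.1 show that neither Positivity nor Confluence can simply be removed. We do not know whether Transparency can be.

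The criterion is sufficient, and we do not claim that it is necessary. Fusion rules with deeper or more specific left-hand sides fall under Theorem 5.1 but not under Theorem 3.2. Cumulativity and induction-recursion remain to be treated.

Our decision procedure finds normal forms by search. An implementation would evaluate, rearrange the resulting spine and recurse into its arguments, as in [2]. We have not proved that this particular strategy terminates, and the proofs above have not been mechanized.

## References

[1] A. Adjedj, M. Lennon-Bertrand, T. Benjamin and K. Maillard. AdapTT: functoriality for dependent type casts. arXiv:2507.13774, 2025.

[2] G. Allais, C. McBride and P. Boutillier. New equations for neutral terms: a sound and complete decision procedure, formalized. *DTP*, 2013. arXiv:1304.0809.

[3] F. Blanqui. Definitions by rewriting in the Calculus of Constructions. *LICS*, 2001. arXiv:cs/0610065.

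[4] R. S. Boyer and J S. Moore. Proving theorems about LISP functions. *Journal of the ACM* 22, 1975.

[5] M. Carneiro, T. Coquand, A. Frabetti Mathieu, M. Lennon-Bertrand, P.-A. Melliès and S. Weirich. Definitional inversion, without normalisation. arXiv:2607.13662, 2026.

[6] J. Cockx, N. Tabareau and T. Winterhalter. The taming of the rew: a type theory with computational assumptions. *POPL*, 2021.

[7] T. Coquand. Canonicity and normalization for dependent type theory. *Theoretical Computer Science* 777, 2019. arXiv:1810.09367.

[8] N. Dershowitz. Orderings for term-rewriting systems. *Theoretical Computer Science* 17, 1982.

[9] J.-Y. Girard, Y. Lafont and P. Taylor. *Proofs and Types*. Cambridge University Press, 1989.

[10] M. Hofmann. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*, Cambridge University Press, 1997.

[11] T. Laurent, M. Lennon-Bertrand and K. Maillard. Definitional functoriality for dependent (sub)types. *ESOP*, 2024. arXiv:2310.14929.

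[12] M. Lennon-Bertrand. What does it take to certify a conversion checker? arXiv:2502.15500, 2025.

[13] N. P. Mendler. Inductive types and type constraints in the second-order lambda calculus. *Annals of Pure and Applied Logic* 51, 1991.

[14] M. Okada and P. J. Scott. A note on rewriting theory for uniqueness of iteration. *Theory and Applications of Categories* 6, 1999.

[15] L. Pujet and N. Tabareau. Observational equality meets CIC. *ESOP*, 2024.

[16] P.-Y. Strub. Coq modulo theory. *CSL*, 2010.

[17] G. S. Tseitin. An associative calculus with an insoluble problem of equivalence. *Trudy Mat. Inst. Steklov* 52, 1958.
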